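\documentclass[10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\hpsi}{\hat{\boldsymbol{\psi}}}
\newcommand{\tS}{\tilde S}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A direct proof of the replica equations for overfitting in\\ log-concave generalized linear models with Gaussian covariates}
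\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood (ML) and maximum a posteriori (MAP) regression give biased and noisy estimates when the number $p$ of covariates is comparable to the number $N$ of samples. Coolen, Sheikh, Mozeika, Aguirre-Lopez and Antenucci used the replica method to describe this overfitting in generalized linear models with $L2$ priors. They obtained order parameter equations and the joint law of true and inferred coefficients. We prove both for correlated Gaussian covariates and for smooth, identifiable, log-concave likelihoods that obey a moment condition. For ML we take $p/N\to\zeta\le1$, and the formulae hold exactly when the estimator stays bounded. The proof rests on one finite-size inequality: the estimator solves the mean-field equations exactly, with cavity fields $g,h$ whose density is at most $\sqrt{2\pi}(|g|+|h|)$ times the standard Gaussian one. This follows from a change of variables and the expansion of a determinant. The law of large numbers then gives the replica equations. We use no min-max theorem, message passing, leave-one-out expansion or random matrix theory. The argument also covers Cox regression with its functional base hazard rate. For linear regression with inferred noise strength and $\zeta<1$ it gives convergence to the set of solutions.
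\end{abstract}

\section{Introduction}

Many data sets consist of $N$ pairs $(\bz_i,s_i)$ of covariates $\bz_i\in\R^p$ and outcomes $s_i$, with $p$ of the same order as $N$. A generalized linear model (GLM) assumes that the outcome depends on the covariates only through a risk score $\beta\cdot\bz/\sqrt p$. When $p/N\to\zeta>0$ the ML and MAP estimators of $\beta$ are not consistent, and to correct them one must know how they fail. Coolen \emph{et al} \cite{CSMAA} answered this question for $L2$ priors and correlated covariates. Their main result is a closed set of six order parameter equations, together with a Gaussian law for the inferred coefficients in terms of the solution. They derived it by the replica method, assuming that the risk scores are Gaussian for all parameter vectors and that replica symmetry holds.

Formulae of this kind have been proved in several ways. Leave-one-out expansions \cite{EK13,EK18} and approximate message passing \cite{DM,SC} handle robust and logistic regression, and rotational invariance extends the ML results to correlated covariates \cite{ZSC}. Bellec \cite{Bellec} works with derivatives of the estimator and obtains data-driven versions of the order parameters. Panahi \cite{Panahi} and Bosch \cite{Bosch} compare solutions of Gaussian problems by interpolation, mainly for training dynamics.

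The standard route is the convex Gaussian min-max theorem \cite{Gordon,Stojnic,TOH}. It was applied to regularized logistic regression in \cite{SAH}. The result closest to ours, by Loureiro \emph{et al} \cite{Loureiro}, uses it for correlated Gaussian covariates. They allow nonsmooth losses and general penalties, but assume bounded spectra and a growth condition that excludes exponential losses. The same theorem has been applied to a fitted intercept \cite{Sterzinger}, to the unregularized Cox partial likelihood \cite{YZZ}, and to piecewise constant hazard rates \cite{Massa}. It compares optimal \emph{values}. One must therefore truncate to compact sets, reduce an auxiliary min-max problem to scalars, prove uniform convergence, and establish a gap in value that locates the minimizer. The scalar problem must then be matched with the replica equations. A careful account of the analytic steps is given in \cite{Sterzinger}.

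Here we compare the \emph{minimizers} directly, which removes these steps and Gordon's inequality with them. Lemma \ref{lem} says that the estimator exactly solves the stationarity conditions of Gordon's auxiliary problem, with fields that are Gaussian up to a density factor of order $\sqrt N$. These conditions are already the replica equations, with sample averages in place of integrals. The proof of the lemma is a Kac--Rice computation. That method was brought to regression by Maillard, Ben Arous and Biroli \cite{MBB}. Asgari, Montanari and Saeed \cite{AMS}, whose method is closest to ours, showed that it is sharp for convex losses by evaluating a rate function with random matrix theory. We replace that asymptotic analysis by an exact inequality between two determinants.

We turn the two assumptions of \cite{CSMAA} into hypotheses on the data and the model. Gaussian risk scores become Gaussian covariates, and replica symmetry becomes log-concavity. We make no claim for other covariates or likelihoods, apart from the noise strength of the linear model. As in \cite{CSMAA}, we allow unbounded spectra, auxiliary parameters, and both ML and MAP, and we treat every model written down there.

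Section 2 states the theorem and derives the order parameter equations. Section 3 gives the law of the inferred coefficients. Section 4 deals with linear, logistic and Cox regression, and section 5 discusses the limits of the result. The proof of the lemma and the supporting convexity arguments are in the appendices.

\section{General theory of log-concave GLM regression}

\subsection{Definitions and notation}

Outcomes lie in a Polish space with a $\sigma$-finite measure $\rmd s$. The model is a family of densities $p(s|\xi,\theta)>0$, with risk score $\xi\in\R$ and auxiliary parameters $\theta\in\R^k$, $k\ge0$. We write $\ell(s,\xi,\theta)=-\log p(s|\xi,\theta)$. The data are generated by this model with parameters $(\beta^\star,\theta^\star)$, and the estimator $(\hat\beta,\hat\theta)$ minimizes
\begin{equation}\label{H}
H=\sum_{i=1}^N\ell\big(s_i,\beta\cdot\bz_i/\sqrt p,\theta\big)+\eta|\beta|^2 .
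\end{equation}
Here $\eta>0$ gives MAP and $\eta=0$ gives ML. We let $p/N\to\zeta\in(0,\infty)$, with $\zeta\le1$ if $\eta=0$, and assume the following.
\begin{itemize}
\item[(A1)] The $\bz_i$ are independent $\mathcal N(0,A)$ vectors, with $A$ positive definite. The eigenvalue distribution of $A$ has a weak limit other than $\delta_0$, $p^{-1}\Tr A\to\bra a\ket<\infty$, and $p^{-2}\Tr A^2\to0$. The $\beta_j^\star$ are drawn independently of each other and of the covariates, from a fixed law with mean zero, variance $S^2>0$ and finite fourth moment.
\item[(A2)] The function $\ell$ is $C^2$ and convex in $(\xi,\theta)$, with $\partial_\xi^2\ell>0$. The model is identifiable: distinct $(\beta,\theta)$ give distinct laws of $(\bz,s)$.
\item[(A3)] The gradient $\nabla\ell$ in $(\xi,\theta)$ is continuous in $(s,\xi,\theta)$. For each bounded set of $\theta$ there are $B(s)$ and $C$ such that $|\nabla\ell|\le B(s)\rme^{C|\xi|}$ and $\int\rmd s\,p(s|\xi,\theta^\star)B(s)^8\le C\rme^{C|\xi|}$.
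\end{itemize}
If (\ref{H}) has several minimizers we take the one with the smallest $\beta\cdot A\beta/p+|\theta|^2$.

Brackets denote spectral averages, $\bra f\ket=\lim p^{-1}\Tr f(A)$. For $f$ continuous on $[0,\infty]$ both $\bra f\ket$ and $\bra af\ket$ exist, the latter because $af(a)-af(\infty)=o(a)$. We whiten the parameters and split off the true direction $e$, a unit vector:
\begin{equation}
b^\star=A^{1/2}\beta^\star/\sqrt p=\tS_Ne,\qquad b=A^{1/2}\hat\beta/\sqrt p=w_Ne+x,\qquad x\perp e,\qquad v_N=|x| .
\end{equation}
Thus $\tS_N=|b^\star|$, and $v_N,w_N$ are the two overlaps studied in \cite{CSMAA}. We put $\tS=S\bra a\ket^{1/2}$ and write $\rmD z$ for the standard Gaussian measure.

\subsection{The order parameter equations}

Let $y_0$ and $z$ be independent standard Gaussian variables, and draw $s$ from $p(s|\tS y_0,\theta^\star)$. The unknowns are $v,\tau,\kappa,\sigma>0$, $w\in\R$ and $\theta$. Put
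\[
\mu=wy_0+vz,\qquad M(a)=\frac{a}{2\eta+\kappa a},\qquad d=\frac{w\bra a\ket}{\bra aM\ket},
\]
and let $(\xi,\psi)$ be the unique solution of
\begin{equation}\label{prox}
\xi=\mu+\tau\psi,\qquad \psi=-\partial_\xi\ell(s,\xi,\theta).
\end{equation}
The order parameter equations are
\begin{gather}
\tau=\bra M\ket,\qquad v^2+w^2=d^2\bra aM^2\ket/\bra a\ket+\sigma^2\bra M^2\ket,\label{RS1}\\
\E\,\psi^2=\zeta\sigma^2,\qquad \E\,z\psi=-\zeta\kappa v,\qquad \E\,y_0\psi=\zeta(d-\kappa w),\qquad \E\,\partial_\theta\ell(s,\xi,\theta)=0.\label{RS2}
\end{gather}
These are the six equations of \cite{CSMAA}, where $\tau=\tilde u^2$, $\kappa=\tilde g$ and $\sigma^2=-\tilde f$. Integration by parts in $z$ and $y_0$ turns the middle two of (\ref{RS2}) into the form used in the main text there,
\begin{equation}\label{ibp}
\E\,\frac{\partial\xi}{\partial\mu}=1-\zeta\kappa\tau,\qquad \E\Big[\xi\,\frac{\partial}{\partial y_0}\log p(s|\tS y_0,\theta^\star)\Big]=\zeta\tau d .
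\end{equation}
This is allowed because $0<\partial\xi/\partial\mu<1$ and both factors in the last average are square integrable.

\begin{theorem}\label{main}
Assume (A1)--(A3), and that $\eta>0$ or $\zeta\le1$.
\begin{itemize}
\item[(i)] Equations (\ref{RS1},\,\ref{RS2}) have at most one solution. For $\eta>0$ they have exactly one.
\item[(ii)] If they have a solution, the estimator exists with probability tending to one, and $(v_N,w_N,\hat\theta)\to(v,w,\theta)$ in probability. Put
\[
G=(d/\tS)(\kappa+2\eta A^{-1})^{-1},\qquad \Xi=\sigma^2(\kappa A+2\eta)^{-1}A(\kappa A+2\eta)^{-1}.
\]
For every compactly supported Lipschitz function $\phi$, the expectation of
\begin{equation}\label{link}
\frac1p\sum_{j=1}^p\Big\{\phi(\hat\beta_j,\beta_j^\star)-\int\rmD z\;\phi\big((G\beta^\star)_j+z\sqrt{\Xi_{jj}},\,\beta_j^\star\big)\Big\}
\end{equation}
over the event that the estimator exists tends to zero. If $\eta>0$ or $\|A^{-1}\|$ is bounded, (\ref{link}) itself tends to zero in probability.
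\item[(iii)] If they have no solution, then for every $R$ the probability that the estimator exists and has $v_N+|w_N|+|\hat\theta|\le R$ tends to zero.
\end{itemize}
\end{theorem}

\subsection{Exact cavity equations at finite $N$}

\begin{lemma}\label{lem}
Let $X$ be an $N\times n$ matrix of independent standard Gaussians. Let $F(x,\bxi,c)$ be a convex $C^2$ function on $\R^n\times\R^N\times\R^{k'}$, which may depend measurably on a random element $\Y$ of a Polish space, independent of $X$. Whenever $F(x,Xx,c)$ attains its minimum, let $(x,c)$ be the minimizer of least norm and put $\bpsi=-\nabla_{\bxi}F(x,Xx,c)$.

On an enlarged probability space there are $g\in\R^n$, $h\in\R^N$ and unit vectors $\hat x,\hpsi$ such that $x=|x|\hat x$ and $\bpsi=|\bpsi|\hpsi$ whenever the minimum is attained, and
\begin{equation}\label{fields}
X\hat x=h+(g\cdot\hat x)\hpsi,\qquad X^T\hpsi=g+(h\cdot\hpsi)\hat x,\qquad g\cdot\hat x\ge0\ge h\cdot\hpsi .
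\end{equation}
Given $\Y$, the law of $(g,h)$ is at most $\sqrt{2\pi}\,(|g|+|h|)\,\rmD g\,\rmD h$.
\end{lemma}

The proof is in appendix A. We call $g$ and $h$ the cavity fields. To apply the lemma, let $Z$ be the standard Gaussian matrix with rows $A^{-1/2}\bz_i$. As in \cite{SAH}, put $y=Ze$ and let $X$ be the restriction of $Z$ to $e^\perp\cong\R^{p-1}$. Then $X$ is independent of $\Y=(\beta^\star,y,s_1,\dots,s_N)$. In whitened variables
\[
H=\sum_i\ell\big(s_i,wy_i+(Xx)_i,\theta\big)+\eta p\;b\cdot A^{-1}b,\qquad b=we+x,
\]
which has the required form with $c=(w,\theta)$. At the minimum the risk scores are $\bxi=Zb$, we have $\psi_i=-\partial_\xi\ell(s_i,\xi_i,\hat\theta)$, and stationarity reads $2\eta pA^{-1}b=Z^T\bpsi$. Put
\[
\bar g=g/\sqrt p,\qquad \sigma_N=|\bpsi|/\sqrt p,\qquad m_N=\bar g\cdot b\in[0,|\bar g|v_N].
\]
Inserting (\ref{fields}) removes the data matrix:
\begin{gather}
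\bxi=\bmu+m_N\sqrt p\;\hpsi,\qquad \bmu=w_Ny+v_Nh,\label{C1}\\
2\eta A^{-1}b=\sigma_N\bar g+\frac{y\cdot\bpsi}{p}\,e+\frac{h\cdot\bpsi}{p}\,\hat x .\label{C2}
\end{gather}

The cavity fields obey the same laws of large numbers as Gaussian vectors. In probability:
\begin{itemize}
\item[(T1)] The empirical law of $(y_i,s_i,h_i)$ converges to the law of $(y_0,s,z)$. The sample averages of $B(s_i)^4$, $\rme^{C|y_i|}$ and $\rme^{C|h_i|}$ stay below constants, for each $B$ in (A3) and each $C$.
\item[(T2)] We have $\tS_N\to\tS$ and $|\beta^\star|^2/p\to S^2$, and for every $f$ continuous on $[0,\infty]$,
\[
e\cdot f(A)e\to\bra af\ket/\bra a\ket,\qquad \bar g\cdot f(A)e\to0,\qquad \bar g\cdot f(A)\bar g\to\bra f\ket .
\]
\end{itemize}
The statements about $\Y$ alone follow from Chebyshev's inequality. Indeed $p^{-1}\beta^\star\cdot Af(A)\beta^\star$ has variance $O(p^{-2}\Tr A^2)$. Given $\beta^\star$, the pairs $(y_i,s_i)$ are independent, and their common density converges pointwise as $\tS_N\to\tS$. For the remaining statements we condition on $\Y$. If $(g,h)$ were standard Gaussian, a fourth-moment bound would give probability $P_0=O(N^{-2})$ to any fixed deviation from the conditional mean. By the lemma and the Cauchy--Schwarz inequality, the true probability is at most
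\begin{equation}\label{transfer}
\sqrt{4\pi(N+p)P_0}\to0 .
\end{equation}

Countably many test functions suffice in (T1) and (T2). Every subsequence therefore has a further one along which both hold almost surely. To prove convergence in probability we may thus fix a realization that satisfies (T1) and (T2), and argue deterministically.

\subsection{The limit $N,p\to\infty$}\label{sec:limit}

\begin{proposition}\label{prop}
Under (T1) and (T2), every finite limit point $(v,w,\theta)$ of $(v_N,w_N,\hat\theta)$ is part of a solution of (\ref{RS1},\,\ref{RS2}).
\end{proposition}

\begin{proof}
We pass to subsequences freely. Let $m_N\to m$, so that $m\le v$.

\emph{Step 1: sample averages converge.} If $\bpsi\ne0$, then $\xi_i-\mu_i$ is a nonnegative multiple of $\psi_i$ by (\ref{C1}). Since $-\partial_\xi\ell$ is decreasing,
\[
|\psi_i|\le|\partial_\xi\ell(s_i,\mu_i,\hat\theta)|\le B(s_i)\rme^{C|\mu_i|}.
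\]
By (T1) the $\psi_i$ have a bounded third sample moment. By (\ref{C1}) the $\xi_i$ have a bounded second one. So the empirical law of $(y_i,s_i,h_i,\xi_i,\psi_i)$ converges to the law of some $(y_0,s,z,\xi,\psi)$, with $\psi=-\partial_\xi\ell(s,\xi,\theta)$, and
\begin{equation}\label{lims}
\sigma_N^2\to\sigma^2:=\frac{\E\psi^2}{\zeta},\qquad \frac{y\cdot\bpsi}{p}\to\frac{\E y_0\psi}{\zeta},\qquad \frac{h\cdot\bpsi}{p}\to\frac{\E z\psi}{\zeta},\qquad \E(\xi-\mu)^2\le\zeta m^2 .
\end{equation}
Monotonicity of $\nabla\ell$ between $(\xi_i,\hat\theta)$ and $(0,\hat\theta+\delta)$, for all unit vectors $\delta$, gives
\[
|\partial_\theta\ell(s_i,\xi_i,\hat\theta)|\le B(s_i)+|\xi_i|\big(|\psi_i|+B(s_i)\big).
\]
The right side has a bounded sample moment of order $6/5$. Hence $\sum_i\partial_\theta\ell(s_i,\xi_i,\hat\theta)=0$ passes to the limit and gives the last equation of (\ref{RS2}).

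\emph{Step 2: $\sigma>0$.} We first note that for any bounded sequence of vectors $u$,
\begin{equation}\label{small}
u\cdot A^{-1}u\to0\quad\Longrightarrow\quad\bar g\cdot u\to0 .
\end{equation}
Indeed $(\bar g\cdot u)^2\le(\epsilon|u|^2+u\cdot A^{-1}u)\;\bar g\cdot A(1+\epsilon A)^{-1}\bar g$ for each $\epsilon>0$, and the limit of the last factor is at most $\bra a\ket$.

Suppose $\sigma=0$. Then $\psi=0$, so $\xi$ is the unique minimizer $\xi_0(s)$ of $\ell(s,\cdot,\theta)$, and (\ref{lims}) gives
\[
v^2+\E(\xi_0(s)-wy_0)^2\le\zeta m^2 .
\]
But $\zeta m^2\le v^2$. This is clear if $\zeta\le1$, and if $\eta>0$ then (\ref{C2}) gives $|A^{-1}b|\to0$, so that $m=0$ by (\ref{small}). Hence $\xi_0(s)=wy_0$. Given $s$, the variable $y_0$ has a positive density, so $w=0$ and $\xi_0=0$. Then $p(s|0,\theta)>p(s|1,\theta)$ for almost all $s$, although both integrate to one.

\emph{Step 3: $v>0$.} If $v=0$, then $\xi=wy_0$ by (\ref{lims}), so $\E z\psi=0$. Take the inner product of (\ref{C2}) with $A(1+A)^{-1}\bar g$. Since $|b-we|\to0$, (T2) gives $0=\sigma\bra a/(1+a)\ket$. This contradicts step 2 and (A1).

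\emph{Step 4: the equations.} Put $\tau=m/\sigma$. Then (\ref{C1}) gives (\ref{prox}) in the limit. Given $(y_0,s)$, this makes $\psi$ a strictly decreasing function of $z$. Therefore
\[
\kappa_N:=-\frac{h\cdot\bpsi}{pv_N}\to\kappa:=-\frac{\E z\psi}{\zeta v}>0,\qquad d_N:=\kappa_Nw_N+\frac{y\cdot\bpsi}{p}\to d:=\kappa w+\frac{\E y_0\psi}{\zeta},
\]
which completes (\ref{RS2}). Inserting $\hat x=(b-w_Ne)/v_N$ in (\ref{C2}) gives
\begin{equation}\label{rep}
b=M_N(A)\,(d_Ne+\sigma_N\bar g),\qquad M_N(a)=\frac{a}{2\eta+\kappa_Na},
\end{equation}
and $M_N\to M$ uniformly. By (T2), the inner products of (\ref{rep}) with $\bar g$, with $e$ and with itself become
\[
\tau\sigma=\sigma\bra M\ket,\qquad w=d\bra aM\ket/\bra a\ket,\qquad v^2+w^2=d^2\bra aM^2\ket/\bra a\ket+\sigma^2\bra M^2\ket .
\]
These are (\ref{RS1}) and the stated formula for $d$. In particular $\tau>0$.
\end{proof}

The proposition proves part (iii) of the theorem. Appendix B shows by convexity that there is at most one solution. It also shows that the estimator exists and stays bounded if $\eta>0$, or if $\eta=0$ and a solution exists. Part (i) and the first claim of part (ii) follow. So does (\ref{rep}), with $(\kappa_N,d_N,\sigma_N)\to(\kappa,d,\sigma)$ in probability.

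\section{Joint law of true and inferred association parameters}

\subsection{The coefficients}

Multiplying (\ref{rep}) by $\sqrt p\,A^{-1/2}$ gives $\hat\beta=(d_N/\tS_N)M_N(A)\beta^\star+\sigma_NA^{-1/2}M_N(A)g$. Suppose that $\eta>0$ or that $\|A^{-1}\|$ is bounded. Then $\|\Xi\|$ is bounded, and the two matrices in this formula approach $G$ and $\Xi^{1/2}$ in operator norm. Hence
\begin{equation}\label{vec}
p^{-1/2}\,\big|\hat\beta-G\beta^\star-\Xi^{1/2}g\big|\to0\quad\text{in probability}.
\end{equation}
So in (\ref{link}) we may replace $\hat\beta$ by $G\beta^\star+\Xi^{1/2}g$. The result is a function of $g$ with Lipschitz constant $O(p^{-1/2})$. Its mean is zero for standard Gaussian $g\in\R^p$, and therefore $O(p^{-1/2})$ for standard Gaussian $g\in e^\perp$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2/2L^2)$ \cite[Theorem 5.6]{BLM}. By (\ref{transfer}), expression (\ref{link}) tends to zero in probability. It is bounded, so its expectation also tends to zero.

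There remains the case $\eta=0$ with arbitrary $A$, where $G=w/\tS$ and $\Xi=v^2A^{-1}$. Here we use rotational invariance, as in \cite{EK13,ZSC}. Given $\Y$, the law of $x$ is invariant under rotations of $e^\perp$. Hence
\[
\hat\beta=(w_N/\tS_N)\,\beta^\star+(v_N\sqrt p/|g_0|)\,A^{-1/2}g_0 ,
\]
where $g_0$ is exactly standard Gaussian on $e^\perp$. Since $\phi$ is Lipschitz with compact support and $v>0$, the two scalar factors may be replaced by their limits, with an error that is uniform in $j$. Since $|A^{-1/2}e|=O(1)$, we may also give $g_0$ its missing Gaussian component along $e$. After these changes the expectation of (\ref{link}) is zero. This completes the proof of Theorem \ref{main}.

\subsection{The overfitting measure}

The overfitting measure of \cite{CSMAA} is $N^{-1}[H(\hat\beta,\hat\theta)-H(\beta^\star,\theta^\star)]$. By convexity, each increment of $\ell$ lies between the directional derivatives at its two end points. These are uniformly integrable by step 1 and (T1). For $\eta>0$, the term $|\hat\beta|^2/p=b\cdot A^{-1}b$ is evaluated by (\ref{rep}) and (T2). In case (ii) of the theorem the measure therefore converges in probability to the replica value
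\[
\E\big[\ell(s,\xi,\theta)-\ell(s,\tS y_0,\theta^\star)\big]+\zeta\eta\Big(d^2\bra M^2\ket/\bra a\ket+\sigma^2\bra M^2/a\ket-S^2\Big),
\]
where the last term is absent for $\eta=0$.

\section{Applications to specific models}

\subsection{Linear regression}

\emph{Known noise strength.} Here $\ell=(s-\xi-\beta_0)^2/2\Sigma^2+\log(\Sigma\sqrt{2\pi})$. With $\Sigma=\Sigma^\star$ fixed and $\theta=\beta_0$, assumptions (A2) and (A3) hold, and $\psi=(s-\mu-\beta_0)/(\Sigma^2+\tau)$. For $\eta=0$ and $\zeta<1$, substitution shows that the solution is
\begin{equation}\label{ols}
w=\tS,\qquad\beta_0=\beta_0^\star,\qquad v^2=\tau=1/\kappa=1/\sigma^2=\zeta\Sigma^{\star2}/(1-\zeta).
\end{equation}

\noindent\emph{Inferred noise strength.} With $\theta=(\beta_0,\Sigma)$ the function $\ell$ is not jointly convex. We take $\zeta<1$; for $\zeta>1$, $H$ is unbounded below as $\Sigma\to0$.

\begin{proposition}\label{linear}
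Assume (A1), $\zeta<1$ and $\eta\ge0$. The distance from $(v_N,w_N,\hat\beta_0,\hat\Sigma)$ to the set of values $(v,w,\beta_0,\Sigma)$ taken by solutions of (\ref{RS1},\,\ref{RS2}) tends to zero in probability. If the solution is unique, as it is for $\eta=0$, all conclusions of Theorem \ref{main}(ii) hold.
\end{proposition}

\begin{proof}
The pair $(\hat\beta,\hat\beta_0)$ is the estimator for known noise strength $\Sigma^\star$ and regularizer $\eta_N=\eta\hat\Sigma^2/\Sigma^{\star2}$. The equations have the same symmetry: they are unchanged if $\ell,\eta,\kappa,\sigma,d$ and $1/\tau$ are multiplied by a common factor. Moreover $\hat\Sigma^2$ is the mean squared residual. Once step 1 applies, this gives $\Sigma^2=\E(s-\xi-\beta_0)^2$, which is the equation for $\Sigma$. For $\eta=0$ the claim now follows from Theorem \ref{main} and (\ref{ols}), with $\Sigma^2=(1-\zeta)\Sigma^{\star2}$.

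Let $\eta>0$. The value $\hat\Sigma^2$ lies between its ML value and the sample variance of the $s_i$. So $\eta_N$ stays in a fixed compact subset of $(0,\infty)$ with probability tending to one. Round $\eta_N$ to a multiple of $1/N$. By the resolvent formula for ridge regression, this changes $\hat\beta$ by $O(|\hat\beta|/N)=O(N^{-1/2})$. As $\|A\|=o(p)$ and $\|Z\|=O(N)$, it changes $b$, $\hat\beta_0$ and $\bxi/\sqrt N$ by $o(1)$.

Apply Lemma \ref{lem} to each of the $O(N)$ rounded values. Eighth moments give $P_0=O(N^{-4})$ in (\ref{transfer}), so (T1), (T2) and the concentration bound of section 3 hold for all these values at once. Appendix B.2 and Proposition \ref{prop} apply unchanged to a regularizer that converges to a positive limit, and the claim follows.
\end{proof}

\subsection{Logistic and ordinal regression}

In logistic regression $s=\pm1$ and $\ell=\log2\cosh(\xi+\beta_0)-s(\xi+\beta_0)$. Assumptions (A2) and (A3) hold with constant $B$, so Theorem \ref{main} applies, including the inferred intercept. In the ordinal model of \cite{CSMAA}, with class rates $\lambda_c$, put $\theta_c=\log\lambda_c$. Then $\ell$ is a sum of terms $\rme^u$ and $-\log(1-\exp(-\rme^u))$ with $u=\xi+\theta_c$. Both have positive second derivatives and first derivatives bounded by $\rme^{|u|}$, so the theorem applies again.

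\subsection{Regularized Cox regression}

Here $s=(t,r)$, where $t$ is a time and $r\in\{0,1\}$ marks a primary event. Events occur at rate $\rme^\xi\lambda^\star(t)$, with $\lambda^\star$ positive, locally integrable and of infinite integral. Censoring occurs independently at a locally integrable rate, which may be zero. The auxiliary parameter is the function $\lambda$. With $\Lambda(t)=\int_0^t\lambda$ we have $\psi=r-\rme^\xi\Lambda(t)$, and the last equation of (\ref{RS2}) becomes
\begin{equation}\label{RScox}
\lambda(t_0)\,\E\big[\rme^\xi\ind\{t\ge t_0\}\big]=\frac{\rmd}{\rmd t_0}\mathrm{Prob}(t\le t_0,\,r=1)\qquad\text{for almost all }t_0 .
\end{equation}
As usual, the base hazard is eliminated through Breslow's estimator $\hat\Lambda$, and the sum in (\ref{H}) is replaced by the negative log partial likelihood $L$:
\begin{equation}\label{cox}
\hat\Lambda(t)=\sum_{t_i\le t}\frac{r_i}{\sum_{t_j\ge t_i}\rme^{\xi_j}},\qquad
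L(\bxi)=\sum_ir_i\Big[\log\Big(\frac1{n_i}\sum_{t_j\ge t_i}\rme^{\xi_j}\Big)-\xi_i\Big],
\end{equation}
where $n_i$ is the number of $j$ with $t_j\ge t_i$.

\begin{theorem}\label{coxthm}
Assume (A1), and that $\eta>0$ or $\zeta\le1$. Then the conclusions of Theorem \ref{main} hold for this model. The convergence of $\hat\theta$ means that $\hat\Lambda(t)\to\Lambda(t)$ in probability for every $t$, and $|\hat\theta|$ is omitted in part (iii).
\end{theorem}

Since $L$ is smooth and convex, Lemma \ref{lem} and equations (\ref{C1},\,\ref{C2}) hold as they stand. Appendix C supplies the steps in which (A2) and (A3) were used.

\section{Discussion}

For Gaussian covariates and log-concave models, the replica equations of \cite{CSMAA} are the limit of equations that hold exactly at finite $N$. All dependence on the data matrix is removed by Lemma \ref{lem}. That lemma needs no curvature, growth or separability assumption. This is why one argument covers ML, unbounded spectra and the Cox model.

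The covariate hypothesis cannot be weakened to a condition on mean and covariance alone. Multiply each standard Gaussian covariate vector by $0$ or $\sqrt2$, with equal probabilities. Then $A$ is still the identity, but only half of the samples carry information on $\beta$. For linear ML regression with $\zeta<\frac12$, formula (\ref{ols}) applied to that half gives $v^2=\zeta\Sigma^{\star2}/(1-2\zeta)$, which is not the replica value. Such failures are studied in \cite{Yaakoubi}.

We have not treated non-Gaussian covariates for which the equations remain true, noise-free outcomes, or general likelihoods that are not log-concave. We do not claim uniqueness in Proposition \ref{linear} for $\eta>0$. Finally, \cite{CSMAA} proposes without a general derivation that $\hat\beta$ has mean $G\beta^\star$ and covariance $\Xi$ entry by entry. We prove this only in the averaged forms (\ref{link}) and (\ref{vec}).

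\appendix

\section{Derivation of the bound on the cavity fields}

We prove Lemma \ref{lem}. Until section A.4 we condition on $\Y$ and assume that $F$ is strongly convex. Call a square matrix \emph{positive} if its symmetric part is positive definite. All principal minors of such a matrix are positive, in any orthonormal basis.

\subsection{Two changes of variables}

For $q=(x,\bpsi,c)$, solve $\bpsi=-\nabla_{\bxi}F(x,\bxi,c)$ for $\bxi$ and put $T(q)=(\nabla_xF,-\bxi,\nabla_cF)$. This map is $C^1$. Its Jacobian $T'$ is positive, because $\rmd T\cdot\rmd q=\rmd(\nabla F)\cdot\rmd(x,\bxi,c)$. Define
\[
\Phi_X(q)=T(q)+K_Xq,\qquad K_Xq=(-X^T\bpsi,\,Xx,\,0).
\]
The matrix $K_X$ is antisymmetric, so $\Phi_X'$ is positive. The equation $\Phi_X(q)=\omega$ says that $(x,c)$ minimizes $F(x,Xx-\omega_2,c)-\omega_1\cdot x-\omega_3\cdot c$, and has exactly one solution. Thus $\Phi_X$ is a diffeomorphism, and the point described in the lemma is $\Phi_X^{-1}(0)$.

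Write $\hat x=x/|x|$ and $\hpsi=\bpsi/|\bpsi|$, and let $P$ and $Q$ project onto $\hat x^\perp$ and $\hpsi{}^\perp$. For given $g,h$, on the convex open set $O_{g,h}=\{q:\ g\cdot x>0>h\cdot\bpsi\}$ we replace $X$ by $X_0=h\hat x^T+\hpsi g^T$:
\[
\Psi_{g,h}(q)=T(q)+K_{X_0}q=T(q)+\big(-|\bpsi|g-(h\cdot\bpsi)\hat x,\ \ |x|h+(g\cdot x)\hpsi,\ \ 0\big).
\]
With $\alpha=g\cdot\hat x>0$ and $\gamma=-h\cdot\hpsi>0$, differentiation gives
\begin{equation}\label{jac}
\Psi_{g,h}'=\Gamma+\operatorname{diag}\Big(\gamma\frac{|\bpsi|}{|x|}P,\ \alpha\frac{|x|}{|\bpsi|}Q,\ 0\Big),\qquad\Gamma=T'+K_{X_0}.
\end{equation}
This is positive on a convex set, so $\Psi_{g,h}$ is injective.

\subsection{Comparison at a fixed point $q$}

Fix $q$ with $x,\bpsi\ne0$. The four blocks $\chi=\hpsi\cdot X\hat x$, $QX\hat x$, $PX^T\hpsi$ and $W=QXP$ are independent and standard Gaussian. For $t>0$ define $\alpha,\gamma>0$ and $g,h$ by
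\begin{equation}\label{def}
\alpha-\gamma=\chi,\qquad\alpha\gamma=t,\qquad g=PX^T\hpsi+\alpha\hat x,\qquad h=QX\hat x-\gamma\hpsi .
\end{equation}
Then (\ref{fields}) holds and $X_0=X-W$. Hence
\begin{equation}\label{same}
\Phi_X(q)=\Psi_{g,h}(q),\qquad\Phi_X'(q)=\Gamma+K_W ,
\end{equation}
and $\Gamma$ depends on neither $W$ nor $t$. We need two facts.

\emph{The measures.} We have $\chi^2/2+t=(\alpha^2+\gamma^2)/2$ and $\rmd\chi\,\rmd t=(\alpha+\gamma)\,\rmd\alpha\,\rmd\gamma$. So if $t$ is independent of $X$ with density $\rme^{-t}$, the law of $(g,h)$ is
\begin{equation}\label{meas}
\sqrt{2\pi}\,(\alpha+\gamma)\,\ind\{q\in O_{g,h}\}\;\rmD g\,\rmD h .
\end{equation}

\emph{The determinants.} We claim that
\begin{equation}\label{det}
\E_W\det\Phi_X'(q)\ \le\ \mathcal Z:=\int_0^\infty\!\rmd t\;\rme^{-t}\det\Psi_{g,h}'(q).
\end{equation}
Choose orthonormal bases that contain $\hat x$ and $\hpsi$. Let $I$ and $J$ run over sets of basis vectors in $\hat x^\perp$ and $\hpsi{}^\perp$. Let $\Gamma_{IJ}>0$ be the principal minor of $\Gamma$ with $I\cup J$ deleted.

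Expand $\det(\Gamma+K_W)$ in minors of $K_W$, as in the Godsil--Gutman formula for the matching polynomial \cite{GG}. A nonzero minor with rows $I\cup J$ and columns $I'\cup J'$ equals $\pm\det W_{J'I}\det W_{JI'}$. Unless $I=I'$ and $J=J'$, some row or column of $W$ occurs in one factor only, and reversing its sign shows that the mean is zero. In the remaining case the minor is $(\det W_{JI})^2$, with mean $|I|!$. Hence
\[
\E_W\det\Phi_X'=\sum_{|I|=|J|}|I|!\;\Gamma_{IJ}.
\]
The same expansion of (\ref{jac}) gives
\[
\det\Psi_{g,h}'=\sum_{I,J}\Big(\gamma\frac{|\bpsi|}{|x|}\Big)^{|I|}\Big(\alpha\frac{|x|}{|\bpsi|}\Big)^{|J|}\Gamma_{IJ}\ \ge\sum_{|I|=|J|}t^{|I|}\,\Gamma_{IJ}.
\]
Integrating against $\rme^{-t}$ proves (\ref{det}). The integral $\mathcal Z$ is finite, since $\alpha,\gamma\le|\chi|+\sqrt t$.

\subsection{Construction of the fields}

Draw $\omega$ from a density $\varphi$, independently of $X$, and put $q=\Phi_X^{-1}(\omega)$. Given $X$, the point $q$ has density $\varphi(\Phi_X)\det\Phi_X'$, so $x,\bpsi\neq0$ almost surely. Next draw $t$ from the density $\rme^{-t}\det\Psi_{g,h}'(q)/\mathcal Z$, and define $(g,h)$ by (\ref{def}). For $f\ge0$,
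\begin{align*}
\E f(g,h)&=\int\!\rmd q\;\E_X\Big[\varphi(\Phi_X(q))\,\frac{\det\Phi_X'(q)}{\mathcal Z}\int_0^\infty\!\rmd t\;\rme^{-t}\det\Psi_{g,h}'(q)\,f(g,h)\Big]\\
&\le\int\!\rmd q\;\E_X\int_0^\infty\!\rmd t\;\rme^{-t}\,\varphi(\Psi_{g,h}(q))\det\Psi_{g,h}'(q)\,f(g,h)\\
&\le\sqrt{2\pi}\int\!\rmD g\,\rmD h\;(|g|+|h|)\,f(g,h)\int_{O_{g,h}}\!\rmd q\;\varphi(\Psi_{g,h}(q))\det\Psi_{g,h}'(q).
\end{align*}
The second line uses (\ref{same}), (\ref{det}) and the fact that only $\det\Phi_X'$ depends on $W$. The third uses (\ref{meas}) and $\alpha+\gamma\le|g|+|h|$. The last integral over $q$ is at most one, because $\Psi_{g,h}$ is injective. This is the required bound on the law of $(g,h)$.

\subsection{Removal of the perturbations}

For a general convex $F$, apply the construction to $F+\epsilon(|x|^2+|c|^2)+\epsilon^2|\bxi|^2$. Suppose that the original problem has the least-norm minimizer $(x,c)$, and let $(x_\epsilon,c_\epsilon)$ minimize the new problem at $\omega=0$. Comparing values gives
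\[
|x_\epsilon|^2+|c_\epsilon|^2\le|x|^2+|c|^2+\epsilon|Xx|^2,
\]
and shows that $F(x_\epsilon,Xx_\epsilon,c_\epsilon)$ tends to the minimum as $\epsilon\to0$. Hence $(x_\epsilon,\bpsi_\epsilon)\to(x,\bpsi)$. By continuity of $\Phi_X^{-1}$, this remains true in probability if $\varphi$ concentrates at zero fast enough.

The joint laws of $(\Y,X,x,\bpsi)$, the indicator that the minimum is attained, and the constructed $(g,h,\hat x,\hpsi)$ are tight; here we set $x=0$ and $\bpsi=0$ when it is not attained. Take a weak limit point. The bound on the law of $(\Y,g,h)$ and the closed conditions (\ref{fields}) pass to the limit. The differences $x-|x|\hat x$ and $\bpsi-|\bpsi|\hpsi$ tend to zero in probability, so they vanish in the limit. \qed

\section{Uniqueness and boundedness}

\subsection{Comparison of two solutions}

Take two solutions, marking the second by primes. Along any sequence that satisfies (T2), put
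\[
b=M(A)(de+\sigma\bar g),\qquad x=b-we,\qquad \rho=2\eta A^{-1}b=de+\sigma\bar g-\kappa b,
\]
and read all inner products as limits. Then $e\cdot b=w$, $|x|=v$ and $\bar g\cdot b=\tau\sigma$. Inserting $\xi=wy_0+vz+\tau\psi$ and (\ref{RS2}) gives
\begin{equation}\label{cross}
\zeta\,b\cdot\rho'-\E\,\xi\psi'=\zeta\kappa'(vv'-x\cdot x')+\tau(\zeta\sigma\sigma'-\E\,\psi\psi').
\end{equation}
Both terms on the right are nonnegative by the Cauchy--Schwarz inequality, and both vanish when the solutions coincide. Adding the same identity with the solutions exchanged, we find
\begin{equation}\label{mono}
\zeta(b-b')\cdot(\rho-\rho')-\E(\xi-\xi')(\psi-\psi')\ \le\ -\zeta\kappa'(vv'-x\cdot x')\ \le\ 0 .
\end{equation}
The first term on the left is nonnegative. So is the second, since by the equation for $\theta$ it equals
\begin{equation}\label{mono2}
\E\big[\big(\nabla\ell(s,\xi,\theta)-\nabla\ell(s,\xi',\theta')\big)\cdot(\xi-\xi',\theta-\theta')\big]\ge0 .
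\end{equation}
Hence $x\cdot x'=vv'$ and (\ref{mono2}) vanishes. By convexity, $\nabla\ell$ is then almost surely constant on the segment from $(\xi,\theta)$ to $(\xi',\theta')$. In particular $\psi=\psi'$, so $\sigma=\sigma'$ and $\kappa v=\kappa'v'$.

Put $c=v/v'$. From $|x-cx'|=0$ we get $\tau\sigma=c\tau'\sigma'$, so $\tau=c\tau'$. Given $s$, the pair $(y_0,z)$ has a positive density, and the level sets of $\psi$ in this plane are the lines on which $\mu$ is constant. So $\psi=\psi'$ forces $\mu=c\mu'$, and therefore
\begin{equation}\label{scale}
\xi=c\,\xi' .
\end{equation}
Given $s$, the variable $\xi'$ has full support. Thus for each $u\in\R$ and almost all $s$, $\ell$ is affine between $(cu,\theta)$ and $(u,\theta')$. The density at the midpoint is then the geometric mean of $p(s|cu,\theta)$ and $p(s|u,\theta')$. All three integrate to one, so the latter two are equal. Identifiability gives $c=1$ and $\theta=\theta'$, and the solutions coincide.

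\subsection{Boundedness for MAP}

Let $\eta>0$. Add $(|\theta|^2-N)_+^3$ to $H$, so that a minimizer $(b,\theta)$ exists. Lemma \ref{lem} applied to this problem again gives (\ref{C1},\,\ref{C2}), (T1) and (T2). It suffices to show that $R=|(b-b^\star,\theta-\theta^\star)|$ stays bounded. The added term then vanishes near the minimizer, which by convexity is the estimator.

Suppose that $R\to\infty$ along a subsequence, and put $(\delta b,\delta\theta)=(b-b^\star,\theta-\theta^\star)/R$. By (\ref{C1}), $|Z\delta b|=O(\sqrt N)$. We have $H(b,\theta)\le H(b^\star,\theta^\star)$. Bounding each $\ell$ from below by its tangent plane at the true parameters gives $b\cdot A^{-1}b=O(R)$. Hence $\delta b\cdot A^{-1}\delta b\to0$, and $m_N/R=\bar g\cdot\delta b\to0$ by (\ref{small}). Along a further subsequence, (\ref{C1}) then shows that the entries of $Z\delta b$ converge in empirical law, jointly with $(y_i,s_i)$, to $\bar wy_0+\bar vz$. Also $\delta\theta\to\bar\theta$, with $\bar w^2+\bar v^2+|\bar\theta|^2=1$.

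By convexity $H(b^\star+\delta b,\theta^\star+\delta\theta)\le H(b^\star,\theta^\star)$, and the penalties at these two points differ by $o(N)$. The tangent planes bound the increments of $\ell$ from below and are uniformly integrable. Fatou's lemma therefore gives
\[
\E\big[\ell\big(s,(\tS+\bar w)y_0+\bar vz,\theta^\star+\bar\theta\big)-\ell(s,\tS y_0,\theta^\star)\big]\le0 .
\]
The left side is the Kullback--Leibler divergence between two distinct members of the model, with covariates $(y_0,z)$. It is positive by identifiability, which is a contradiction.

\subsection{Boundedness for ML}

Let $\eta=0$ and suppose that a solution exists, marked by primes. Choose $R^2>v'^2+w'^2+|\theta'|^2$ and add $p\,(|b|^2+|\theta|^2-R^2)_+^3$ to $H$. A minimizer exists. It stays bounded, because (\ref{C1}) and the tangent planes at the origin give $H(0,0)-H(b,\theta)\le CN(|b|+|\theta|)$ there. With $\nu_N=6(|b|^2+|\theta|^2-R^2)_+^2$, stationarity reads
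\[
Z^T\bpsi=p\,\nu_Nb,\qquad\sum_i\partial_\theta\ell=-p\,\nu_N\theta .
\]
Let $\nu_N\to\nu$. The proof of Proposition \ref{prop} applies with $2\eta A^{-1}$ replaced by $\nu_N$; in step 2 we use $\zeta\le1$. Every limit point thus solves the equations with $M=1/(\kappa+\nu)$ and $\E\partial_\theta\ell=-\zeta\nu\theta$. Inequality (\ref{mono}) holds with $\rho=\nu b$ and $\rho'=0$, and with (\ref{mono2}) it gives
\[
\nu\big[(b-b')\cdot b+(\theta-\theta')\cdot\theta\big]\le0 .
\]
If $\nu>0$, this implies $|(b,\theta)|\le|(b',\theta')|<R$, which contradicts the definition of $\nu$. So $\nu=0$, and by section B.1 the limit point is the given solution. The added term therefore vanishes near the minimizer for large $N$, and that minimizer is the ML estimator.

\section{The functional parameter of the Cox model}

We prove Theorem \ref{coxthm}. Here $\psi_i=-\partial_iL(\bxi)=r_i-\rme^{\xi_i}\hat\Lambda(t_i)$, and the $t_i$ are almost surely distinct.

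\emph{Moment bound in step 1.} We may assume $\bpsi\neq0$, so that $\bxi-\bmu=\tau_N\bpsi$ with $\tau_N\ge0$. The Hessian of $L$ is symmetric, with nonpositive off-diagonal entries and zero row sums. So is its average $U$ over the segment from $\bmu$ to $\bxi$, and $-\bpsi-\nabla L(\bmu)=\tau_NU\bpsi$. We use the standard contraction argument for such operators \cite{BC}. With $f_i=\psi_i|\psi_i|$ we have $f\cdot U\bpsi=\sum_{i<j}|U_{ij}|(f_i-f_j)(\psi_i-\psi_j)\ge0$. H\"older's inequality then gives
\[
\sum_i|\psi_i|^3\le\sum_i|\partial_iL(\bmu)|^3 .
\]
By the power mean inequality and (T1),
\[
\Big(\frac1{n_i}\sum_{t_j\ge t_i}\rme^{\mu_j}\Big)^{-1}\le\Big(\frac1{n_i}\sum_{t_j\ge t_i}\rme^{-5\mu_j}\Big)^{1/5}\le C(N/n_i)^{1/5}.
\]
Summing in (\ref{cox}) gives $|\partial_iL(\bmu)|\le1+C\rme^{\mu_i}(N/n_i)^{1/5}$. Since the $n_i$ run through $1,\dots,N$, this has a bounded third sample moment. The same holds for $\nabla L(0)$.

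\emph{The limit in step 1.} For all $j$ with $t_j\ge t_0$, a positive fraction of the samples, we have $\hat\Lambda(t_0)\le(1+|\psi_j|)\rme^{-\xi_j}$. So $\hat\Lambda(t_0)$ is bounded for each $t_0$. By Helly's selection theorem, $\hat\Lambda$ converges pointwise to a nondecreasing $\Lambda$ along a subsequence. As $t$ has a density, the limit law satisfies $\psi=r-\rme^\xi\Lambda(t)$. Exchanging sums in (\ref{cox}) gives
\[
\sum_j\rme^{\xi_j}\hat\Lambda(t_j\wedge t_0)=\sum_ir_i\ind\{t_i\le t_0\}.
\]
The terms on the left are at most $1+|\psi_j|$. Hence $\E[\rme^\xi\Lambda(t\wedge t_0)]=\mathrm{Prob}(t\le t_0,r=1)$ for all $t_0$. The right side has a positive density. It follows that $\Lambda(0)=0$ and that $\Lambda$ is locally absolutely continuous, with a positive density $\lambda$ that obeys (\ref{RScox}).

\emph{Steps 2--4.} The score is strictly decreasing in $\xi$, so these steps apply. The final contradiction in step 2 is now that $r-\Lambda(t)$ cannot vanish almost surely, since $\Lambda$ is strictly increasing.

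\emph{Uniqueness.} For two solutions, (\ref{mono2}) is replaced by
\[
-\E(\xi-\xi')(\psi-\psi')=\int_0^\infty\!\rmd t_0\;\E\Big[\ind\{t\ge t_0\}\big(\rme^\xi\lambda(t_0)-\rme^{\xi'}\lambda'(t_0)\big)\log\frac{\rme^\xi\lambda(t_0)}{\rme^{\xi'}\lambda'(t_0)}\Big]\ge0 .
\]
Here the term $\log(\lambda/\lambda')$ contributes nothing, for almost every $t_0$, by (\ref{RScox}). Equality forces $\xi-\xi'=\log[\lambda'(t_0)/\lambda(t_0)]$ on $\{t\ge t_0\}$, for almost every $t_0$. These events are nested and have positive probability, so both sides equal one constant $c_0$. Thus $\psi=\psi'$, and (\ref{scale}) follows as before. Since $\xi'$ is not constant, $c=1$ and $c_0=0$.

\emph{Boundedness.} Section B.3 applies without $\theta$, using $L(\bxi)\ge\nabla L(0)\cdot\bxi$ and the last display. For $\eta>0$ the minimizer exists and has $L(\bxi)+\eta p\,b\cdot A^{-1}b\le L(0)=0$. Suppose that $R=|b|\to\infty$. As in section B.2, $b\cdot A^{-1}b=O(R)$, and the entries of $\bxi/R$ converge in empirical law to $\bar wy_0+\bar vz$ with $\bar w^2+\bar v^2=1$. Write
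\[
L(\bxi)=\nabla L(0)\cdot\bxi+\sum_ir_i\Big[\log\Big(\frac1{n_i}\sum_{t_j\ge t_i}\rme^{\xi_j}\Big)-\frac1{n_i}\sum_{t_j\ge t_i}\xi_j\Big].
\]
The first term is $O(NR)$, and every bracket is nonnegative by Jensen's inequality. For each $K$, a positive fraction of the samples has $t_j>1$ and $\xi_j>KR$. So for large $N$ the brackets with $t_i\le1$ exceed $(K-C)R$, where $C$ does not depend on $K$. A positive fraction of the samples has $t_i\le1$ and $r_i=1$. Hence $L(\bxi)/NR\to\infty$, which contradicts $L(\bxi)\le0$.

Section 3.1 does not depend on the model, so the proof is complete. \qed

\end{document}
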